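# When Can Reliable Delegations Be Found? A Tight $\ln^2 n$ Threshold for Liquid Democracy with Accuracies Bounded Away from 0 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In liquid democracy, each voter either votes or hands all the votes she holds to a neighbor in a social network. When one of two alternatives is correct, the *optimal delegation problem* (ODP) asks for the delegations under which it is most likely to win. Becker, D'Angelo, Delfaraz and Gilbert showed that misinformed voters make this probability hard to approximate within any polylogarithmic factor. In their hard instances, however, no delegation makes the truth likely to win. This leaves open whether a highly reliable delegation can be found when one exists.

We determine how reliable it has to be, assuming that the accuracies of the $n$ voters lie in $[r,1-r]$ for a constant $r>0$. The network is an arbitrary directed graph, and any number of voters may be misinformed. If the least possible error probability is $e^{-\mathcal E^*}$ and $\mathcal E^*$ exceeds a constant depending on $r$, our deterministic polynomial-time algorithm achieves error probability
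$$\exp\big(-\Omega_r\big(\mathcal E^*/\ln^2(2+n/\mathcal E^*)\big)\big).$$
The worst-case factor $\ln^2 n$ is optimal unless $P=NP$. For every $\varepsilon\in(0,1/2)$ there is a $c>0$ for which it is NP-hard to distinguish instances with $\mathcal E^*\ge c\ln^2 n$ from instances in which no delegation succeeds with probability above $1/2+\varepsilon$.

## 1 Introduction

*Liquid democracy* (LD) lets voters delegate transitively along a social network. A voter who does not delegate is called a *guru*, and her ballot counts once for every voter she represents. One argument for LD is that, when an election has a correct outcome, delegations can carry votes from poorly informed voters to experts. This has a price. Votes that meet at one voter stay together from then on, so the result may come to depend on a few gurus.

Kahng, Mackenzie and Procaccia [15] formalized this tension in a model where gurus vote independently and voter $v$ is correct with probability $p_v$, her *accuracy*. Caragiannis and Micha [6] introduced the *Optimal Delegation Problem* (ODP), in which delegations are coordinated to maximize the probability of electing the ground truth. They proved that it is NP-hard to approximate within an additive term of $1/16$.

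Becker, D'Angelo, Delfaraz and Gilbert [2] asked in which situations LD can nevertheless be made to work. If voters may be *misinformed*, meaning $p_v<1/2$, they ruled out every approximation ratio $(\ln n)^{-C}$ unless $P=NP$. Without misinformation, or on strongly connected networks, they obtained the ratio $1/2$. Their simulations were much more encouraging: simple heuristics found the truth with high probability even though the average voter was misinformed. They asked for further algorithms with approximation guarantees.

Their theorems do not cover the situation seen in those simulations. In their hard instances, the truth wins with probability at most $1/2$ whatever the voters do. A ratio of $1/2$ allows an algorithm to return a coin flip when near certainty is available. The case of most interest is the one where LD *can* find the truth almost surely. There the relevant quantity is the probability of error.

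**Our Contribution.** We study the *error exponent* $\mathcal E(d)=-\ln\Pr[\text{the truth loses under the delegations } d]$ and its optimal value $\mathcal E^*$. For accuracies in $[r,1-r]$, and $\mathcal E^*$ above a constant depending on $r$, we show that its approximability is $\Theta(\ln^2 n)$.

- **Algorithm (Theorem 5.1).** In deterministic polynomial time, we compute delegations with $\mathcal E(d)=\Omega_r(\mathcal E^*/\ln^2(2+n/\mathcal E^*))$. We assume nothing about the network or the number of misinformed voters.
- **Hardness (Theorem 4.1).** For a small constant $c>0$, it is NP-hard to do noticeably better than a coin flip even when $\mathcal E^*\ge c\ln^2 n$. This holds on strongly connected networks with all accuracies close to $1/2$.

For such accuracies, the error probability $\exp(-\Theta(\ln^2 n))$ is therefore a computational threshold. If some delegations have error $\exp(-\omega(\ln^2 n))$, ours elect the truth with probability tending to one. If some have error $\exp(-\Omega(n))$, the rate in Condorcet's jury theorem, then so do ours.

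Misinformation makes the problem difficult because the expected margin is a small difference between large terms of opposite signs. Losing a constant fraction of the benefit of delegation can reverse the election. Our main tool is a linear program with nested capacity constraints, whose dual assigns a price to every voter. We show that all voters can simultaneously be given gurus worth at least their prices while voting power stays spread out.

## 2 Related Work

If voters can be weighted freely, the optimal weights are the log-odds of their accuracies [19], and Berend and Kontorovich [3] estimate the resulting error exponent. Zhang and Grossi [21] realize these weights on complete networks by letting voters split their votes. In ODP, votes cannot be split and the network limits the available weights.

Several works compare particular mechanisms with direct voting. Kahng et al. [15] analyze a mechanism that caps weights, also for accuracies bounded away from 0 and 1. Berinsky et al. [4] study random delegation models. Chatterjee et al. [7] study local mechanisms on restricted graph classes and stress the role of variance, and Gilbert et al. [11] consider correlated votes. Our benchmark is instead the best delegation for the given instance. To our knowledge, no guarantee for the error exponent against this benchmark was known on general networks with misinformed voters.

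Gölz et al. [12] observed that delegations are *confluent flows*. They used the algorithm of Chen et al. [8] to approximately minimize the largest weight. Our last rounding step (Lemma 5.7) uses the node aggregation and sawtooth cycles of [8], together with a pipage step [1] and a potential suited to our objective. Bounding a dual term by comparing a linear program at two capacity levels, as in Lemma 5.4, is an idea of Linhares and Swamy [16]; see also Blauth and Zenklusen [5]. The main new ingredient of our algorithm is the nested relaxation and the structure of its dual (Lemma 5.5).

Our reduction uses two-disjoint-paths instances as crossing gadgets. This device is due to Guruswami et al. [13], and Shepherd and Vetta [20] combine it with harmonic weights for confluent flows.

## 3 Preliminaries

An instance consists of a directed graph $G=(V,E)$ on $n$ voters and rational accuracies $p_v\in[0,1]$. The *bias* of voter $v$ is $b_v=2p_v-1$.

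A *delegation function* $d$ maps each voter to herself or to an out-neighbor, and creates no cycle other than loops. Its fixed points are the gurus. Following $d$ from $v$ leads to her guru $g_d(v)$. The voters with guru $g$ form a tree, whose size is the *weight* $w_d(g)$.

Let $\sigma_g\in\{-1,1\}$ be independent random variables with $\Pr[\sigma_g=1]=p_g$. The truth is elected with probability
$$P_d=\Pr\Big[\sum_g w_d(g)\sigma_g>0\Big].$$
This value can be computed in polynomial time by dynamic programming [2].

> **ODP**
> *Input:* a network $G$ and accuracies $(p_v)_{v\in V}$.
> *Feasible solution:* a delegation function $d$.
> *Measure:* $P_d$, or equivalently $\mathcal E(d)=-\ln(1-P_d)$, to be maximized.

We write $\mathrm{OPT}=\max_d P_d$ and $\mathcal E^*=\max_d\mathcal E(d)$. We also define the *expected margin*, the *norm* and the *normalized margin* of $d$ by
$$\mu(d)=\sum_{v\in V} b_{g_d(v)},\qquad \|w_d\|=\Big(\sum_g w_d(g)^2\Big)^{1/2},\qquad z(d)=\frac{\mu(d)}{\|w_d\|}.$$
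Let $z^*=\max\{0,\max_d z(d)\}$. Since $\sqrt n\le\|w_d\|\le n$, we have $z^*\le\sqrt n$.

**Example 1.** Six voters of accuracy $0.3$ all know three experts of accuracy $0.8$. Direct voting has $\mu=-0.6$. If all six delegate to one expert, then $\mu=5.4$, $z\approx0.76$ and $P_d=0.8$. If they spread evenly, then $\mu$ is unchanged, while $z\approx1.04$ and $P_d=0.896$.

The following lemma, proved in Appendix A, allows us to work with normalized margins.

**Lemma 3.1.**
1. *If $z(d)\ge0$, then $\mathcal E(d)\ge z(d)^2/2$.*
2. *If all accuracies lie in $[r,1-r]$, where $0<r<1/2$, then $\mathcal E^*\le C_r(z^*+2)^2$ with $C_r=2r^{-2}\ln(1/r)$.*

## 4 Hardness of ODP

In this section we show that a very reliable delegation can be hard to find. The construction also shows where the logarithmic loss in Section 5 comes from.

**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is a $c>0$ such that it is NP-hard to distinguish instances with $\mathrm{OPT}\ge1-\exp(-c\ln^2 n)$ from instances with $\mathrm{OPT}\le1/2+\varepsilon$. This holds even if $n$ is odd and large, $G$ is strongly connected, and $|p_v-1/2|\le n^{-1/6}$ for all $v$.*

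We reduce from the following NP-complete problem [10]. Given a directed graph $D$ with distinct vertices $\alpha,\alpha',\beta,\beta'$, decide whether $D$ has vertex-disjoint paths from $\alpha$ to $\alpha'$ and from $\beta$ to $\beta'$. Fix a rational $\delta\in(0,\varepsilon/3]$. By adding isolated vertices, we may assume that $M=|V(D)|$ exceeds any constant depending on $\delta$.

**The reduction.** Let $J=M^2$. A *block* consists of the following voters and arcs.

- There are $J$ copies $D_1,\dots,D_J$ of $D$, with an arc $(\alpha'_j,\alpha_{j+1})$ for each $j<J$.
- There are *experts* $e_1,\dots,e_{J+1}$, with arcs $(\beta'_j,e_j)$ for $j\le J$ and an arc $(\alpha'_J,e_{J+1})$.
- There is a group $C_0$ of $M^4$ voters, each with an arc to $\alpha_1$.
- For $1\le j\le J$, there is a group $C_j$ of $M^3$ voters, each with an arc to $\beta_j$.

The network consists of $k=4M^6$ disjoint blocks and a *hub*, which has arcs to and from every other voter. It is therefore strongly connected.

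To define the accuracies, let
$$\theta_0=0,\qquad \theta_j=\sum_{l=1}^{j-1}\frac1{M+l}\quad(1\le j\le J+1),\qquad L=\theta_{J+1}.$$
Then $\ln M\le L\le\ln(M+1)$. Expert $e_j$ has *quality* $q(e_j)=L+\theta_j$, and all other voters have quality $0$. Each member of $C_j$ has *baseline* $L+\theta_j$, and all other voters have baseline $0$. Let $B$ be the sum of the baselines in one block, and set
$$b_v=\gamma\Big(q(v)-\frac{kB}{n}\Big),\qquad \gamma=\frac{\delta}{12\sqrt k}=\frac{\delta}{24M^3}.$$
The *gain* of a voter under $d$ is the quality of her guru minus her own baseline. By construction, $\mu(d)$ equals $\gamma$ times the sum of all gains.

**Bound on $|V|$.** A block has $n_0=M^5+M^4+M^3+M^2+1\le2M^5$ voters. Hence $n=kn_0+1$ is odd and at most $M^{12}$. Both $q(v)$ and $kB/n$ lie in $[0,2L]$, so
$$R:=\max_v|b_v|\le2\gamma L\le M^{-2}\le n^{-1/6}.$$

**Idea of the reduction.** If the disjoint paths exist, the large group $C_0$ can cross every gadget and reach the best expert, while each small group keeps its own expert. Otherwise, votes that cross a gadget either take its group along or cut that group off from the experts. Quality grows only logarithmically along the block, so crossing many gadgets increases the norm as fast as it increases the margin.

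The next three lemmas make this precise. Their proofs are in Appendix B.

**Lemma 4.2.** *If the disjoint paths exist, then $z^*\ge\delta L/24$.*

**Lemma 4.3.** *If they do not exist, then $z(d)\le\delta/2$ for every $d$ that uses no arc incident to the hub.*

**Lemma 4.4.** *If they do not exist, then $P_d\le1/2+3\delta$ for every $d$.*

*Proof of Theorem 4.1.* The construction takes polynomial time. If the paths exist, Lemmas 3.1 and 4.2 together with $L\ge(\ln n)/12$ give $\mathcal E^*\ge c\ln^2 n$ for $c=\delta^2/(2\cdot288^2)$. Otherwise, Lemma 4.4 gives $\mathrm{OPT}\le1/2+\varepsilon$. ∎

Since $P_d$ can be evaluated in polynomial time, no polynomial-time algorithm approximates $\mathcal E^*$ within a factor $o(\ln^2 n)$ unless $P=NP$. This remains true under the promises that all accuracies lie in $[r,1-r]$ and that $\mathcal E^*$ exceeds any given constant.

## 5 An Approximation Algorithm for ODP

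We now prove our main result, which matches this lower bound.

**Theorem 5.1.** *There is a deterministic polynomial-time algorithm with the following property. For every $r\in(0,1/2)$ there are constants $c_r,E_r>0$ such that, on every instance with accuracies in $[r,1-r]$ and $\mathcal E^*\ge E_r$, it returns a delegation function $d$ with*
$$\mathcal E(d)\ \ge\ \frac{c_r\,\mathcal E^*}{\ln^2(2+n/\mathcal E^*)}.$$

**Remark.** Some lower bound on $\mathcal E^*$ is necessary. The hard instances of [2] have accuracies in $\{r,1/2\}$, so $P_d\le1/2$ and $P_d\le\mathcal E(d)\le2P_d$. On those instances, no polylogarithmic approximation of $\mathcal E^*$ is possible unless $P=NP$.

The theorem follows from a statement about normalized margins that holds for all accuracies in $[0,1]$.

**Proposition 5.2.** *If $z^*\ge1$, one can compute in polynomial time a delegation function $d$ with*
$$z(d)\ \ge\ \frac{z^*}{30\lceil\log_2(6\sqrt n/z^*)\rceil}.$$

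**Idea of the algorithm.** For each guess $N$ of the norm, a linear program bounds the achievable margin. Its optimal value splits into voter prices and congestion charges. We give up the congestion charges and recover the prices in full, using delegations of norm $O(N)$. At a single scale, this may lose the entire margin. A telescoping sum shows that it cannot do so at every scale.

### 5.1 A Linear Program for ODP

Let $K$ be the least integer with $2^K\ge36n^2$. We use *classes* $c\in\{0,\dots,K\}$ and *scales* $N\in\{1,2,4,\dots,2^K\}$. Put $a_c=2^{c-K}$ and, for a given scale, $m_c=Na_c$.

Paths are directed and simple, and may consist of one voter. We write $b(Q)$ for the bias of the last voter of a path $Q$. The variable $f(Q,c)\ge0$ represents the fraction of the first voter's vote that travels along $Q$ to a guru of weight about $m_c$. Write
$$f_{\le j}(u)=\sum_{c\le j}\ \sum_{Q\ni u}f(Q,c).$$
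The program $\mathrm{LP}(N)$ maximizes $\sum_{Q,c}b(Q)f(Q,c)$ subject to
$$\sum_c\ \sum_{Q\text{ starting at }v}f(Q,c)=1\qquad\text{for all }v\in V,\tag{1}$$
$$f_{\le j}(u)\le Na_j\qquad\text{for all }u\in V,\ 0\le j\le K,\tag{2}$$
$$\sum_{Q,c}a_cf(Q,c)\le N.\tag{3}$$
When it is feasible, let $\Lambda(N)\le n$ be its optimal value. It is essential that (2) bounds all classes up to $j$ together.

**Lemma 5.3.** *If $N\ge\sqrt2\|w_d\|$, then $\mathrm{LP}(N)$ is feasible and $\Lambda(N)\ge\mu(d)$.*

*Proof.* Since $m_0\le1$ and $m_K=N$, each guru $g$ has a class $c$ with $w_d(g)\le m_c<2w_d(g)$. Send every vote along its delegation path, in the class of its guru. The votes through any voter belong to one tree, so (2) holds. The left side of (3) is at most $2\|w_d\|^2/N\le N$. ∎

Introduce multipliers $y_j(u)\ge0$ for (2) and $\lambda\ge0$ for (3). Class $c$ pays the *toll* $\tau_c(u)=\sum_{j\ge c}y_j(u)$ at voter $u$, so larger classes pay smaller tolls. Define
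$$\pi_c(v)=\max_{Q\text{ starting at }v}\Big(b(Q)-\lambda a_c-\sum_{u\in Q}\tau_c(u)\Big),\qquad \pi(v)=\max_c\pi_c(v).$$
We call $\pi(v)$ the *price* of $v$. If $\mathrm{LP}(N)$ is feasible, duality gives
$$\Lambda(N)=\min_{y,\lambda\ge0}\Big[\sum_v\pi(v)+N\Big(\lambda+\sum_{u,j}a_jy_j(u)\Big)\Big].\tag{4}$$

As tolls are nonnegative, $\pi_c$ is the least solution of
$$\pi_c(u)\ge b_u-\lambda a_c-\tau_c(u),\qquad \pi_c(u)\ge\pi_c(u')-\tau_c(u)\quad\text{for }(u,u')\in E.\tag{5}$$
Thus (4) is a linear program of polynomial size. It is unbounded exactly when $\mathrm{LP}(N)$ is infeasible. For each feasible scale, we compute a minimizer and let $\Pi(N)=\sum_v\pi(v)$ be the sum of its prices.

**Lemma 5.4.** *If $\mathrm{LP}(N/2)$ is feasible, then*
$$\frac{\Pi(N)}N\ \ge\ \frac{\Lambda(N/2)}{N/2}-\frac{\Lambda(N)}N.$$

*Proof.* Insert the minimizer for $N$ into (4) for $N/2$. This gives $\Lambda(N/2)\le\Pi(N)+\frac12(\Lambda(N)-\Pi(N))$, which rearranges to the claim. ∎

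### 5.2 From Prices to Delegations

Fix a feasible scale $N$ and its prices. The *upward network* $G_\pi$ consists of the arcs $(u,u')\in E$ with $\pi(u')\ge\pi(u)$. A voter $u$ is *eligible* if $b_u\ge\pi(u)$. If $d$ uses only upward arcs and eligible gurus, then $b_{g_d(v)}\ge\pi(v)$ for every $v$. Hence
$$\mu(d)\ge\Pi(N).\tag{6}$$

It remains to find such a $d$ with small norm. Call a vector $x\in\mathbb R^V_{\ge0}$ *routable* if $G_\pi$ has a flow with the following properties:

- each voter $v$ supplies $x_v$ units;
- flow leaves the network only at eligible voters;
- the *load* of each voter, that is, her supply plus her inflow, is at most $1$.

By path decomposition, decreasing the entries of a routable vector keeps it routable.

For the analysis, fix an optimal solution $f$ of $\mathrm{LP}(N)$. Its paths need not lie in $G_\pi$. The key lemma shows that $G_\pi$ nevertheless has enough capacity.

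**Lemma 5.5.** *For every class $\ell$, the following vector is routable:*
$$x^\ell_v=\frac1{m_\ell}\sum_{c\le\ell}\ \sum_{Q\text{ starting at }v}f(Q,c).$$

*Proof.* Call $(Q,c)$ *used* if $f(Q,c)>0$. Call class $c$ *optimal at $u$* if $\pi_c(u)=\pi(u)$. Complementary slackness gives two facts.

- A used pair $(Q,c)$ attains the price of its first voter. Hence $c$ is optimal at that voter, and $\pi_c(u')=\pi_c(u)+\tau_c(u)$ on every arc $(u,u')$ of $Q$.
- If $y_j(u)>0$, then $f_{\le j}(u)=m_j$.

Combine the first fact with (5). For an arc $(u,u')$ of a used pair $(Q,c)$ and any class $c'$, we get
$$\pi_c(u')-\pi_{c'}(u')\ \ge\ \big(\pi_c(u)-\pi_{c'}(u)\big)+\big(\tau_c(u)-\tau_{c'}(u)\big).\tag{7}$$
If $c'\ge c$, the toll difference is nonnegative. Induction along $Q$ then shows that
$$\pi_c(u)\ge\pi_{c'}(u)\qquad\text{for all }u\in Q\text{ and }c'\ge c.\tag{8}$$

Let $h(u)$ be the largest class that is optimal at $u$, and let
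$$\kappa(u)=\min\big(\{h(u)\}\cup\{j:y_j(u)>0\}\big).$$

*Claim. Let $(Q,c)$ be used, and let $u\in Q$ satisfy $c\le\kappa(u)$. If $u$ is the last voter of $Q$, then $u$ is eligible. Otherwise, the next arc $(u,u')$ of $Q$ is upward and $c\le h(u')\le\kappa(u)$.*

Since $c\le h(u)$, inequality (8) shows that $c$ is optimal at $u$. If $u$ is last, then $\pi(u)=b_u-\lambda a_c-\tau_c(u)\le b_u$, so $u$ is eligible.

Otherwise, note that $y_j(u)=0$ for all $j<c$, so no class pays a larger toll at $u$ than $c$ does. Both terms on the right of (7) are then nonnegative for every $c'$. Thus $c$ is optimal at $u'$. This gives $c\le h(u')$ and $\pi(u')=\pi(u)+\tau_c(u)\ge\pi(u)$.

Finally, let $c'>\kappa(u)$. If $\kappa(u)=h(u)$, the first term on the right of (7) is positive. If not, then $y_{\kappa(u)}(u)>0$ and the second term is positive. In both cases $c'$ is not optimal at $u'$, so $h(u')\le\kappa(u)$. This proves the claim.

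We now build the flow. Put $\bar h=\min\{h,\ell\}$ and $\bar\kappa=\min\{\kappa,\ell\}$. For each used pair $(Q,c)$ and each $u\in Q$ with $c\le\bar\kappa(u)$, send $f(Q,c)/m_{\bar\kappa(u)}$ units from $u$ to its successor on $Q$. If $u$ is last, send them out of the network instead. By the claim, only upward arcs and eligible exits are used. The total amount leaving a voter $v$ is
$$\mathrm{out}(v)=\frac{f_{\le\bar\kappa(v)}(v)}{m_{\bar\kappa(v)}}\le1.$$

A pair $(Q,c)$ that sends flow from $u$ into $v$ satisfies $c\le\bar h(v)\le\bar\kappa(u)$, again by the claim. A pair that contributes to $x^\ell_v$ starts at $v$, so it satisfies $c\le\bar h(v)\le\ell$. In either case its contribution is at most $f(Q,c)/m_{\bar h(v)}$, and no pair is counted twice. Therefore
$$x^\ell_v+\mathrm{in}(v)\ \le\ \frac{f_{\le\bar h(v)}(v)}{m_{\bar h(v)}}\ \le\ \mathrm{out}(v).$$
The last step is an equality if $\bar\kappa(v)=\bar h(v)$. Otherwise $y_{\bar\kappa(v)}(v)>0$, so $\mathrm{out}(v)=1$ and the step follows from (2).

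Our flow thus routes the supplies $\mathrm{out}(v)-\mathrm{in}(v)\ge x^\ell_v$ with loads at most $1$. ∎

The next lemma combines these $K+1$ vectors into one, and the lemma after it rounds that vector. Both are proved in Appendix C.

**Lemma 5.6.** *One can compute in polynomial time a routable vector $x$ with positive entries, together with its flow, such that $\sum_v1/x_v\le\frac92N^2$.*

**Lemma 5.7.** *Given a routable vector $x$ with positive entries and its flow, both rational, one can compute in polynomial time a delegation function $d$ in $G_\pi$ whose gurus are eligible and which satisfies $\|w_d\|^2\le4\sum_v1/x_v$.*

Let $d_N$ be the delegation function obtained from these two lemmas. Together with (6), they give
$$\mu(d_N)\ge\Pi(N)\qquad\text{and}\qquad\|w_{d_N}\|\le\sqrt{18}\,N\le5N.\tag{9}$$

### 5.3 Choosing the Scale

The algorithm computes $d_N$ for each of the $O(\log n)$ feasible scales and returns one with the largest normalized margin. By Lemma 5.3, at least one scale is feasible.

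*Proof of Proposition 5.2.* Let $d^*$ attain $z^*$, and choose a power of two $N_0$ with $\sqrt2\|w_{d^*}\|\le N_0<3\|w_{d^*}\|$. Put $I=\lceil\log_2(6\sqrt n/z^*)\rceil$ and $N_i=2^iN_0$. Since $1\le z^*\le\sqrt n$ and $\sqrt n\le N_0<3n$, we have $I\ge1$ and
$$6n/z^*\le N_I\le36n^2.$$
So $N_0,\dots,N_I$ are scales, and Lemma 5.3 shows that all of them are feasible. The same lemma gives $\Lambda(N_0)/N_0\ge z^*/3$, whereas $\Lambda(N_I)/N_I\le n/N_I\le z^*/6$. Summing Lemma 5.4 yields
$$\sum_{i=1}^I\frac{\Pi(N_i)}{N_i}\ \ge\ \frac{\Lambda(N_0)}{N_0}-\frac{\Lambda(N_I)}{N_I}\ \ge\ \frac{z^*}6.$$
Some scale $N$ therefore has $\Pi(N)/N\ge z^*/(6I)$. By (9), $z(d_N)\ge z^*/(30I)$. ∎

*Proof of Theorem 5.1.* Let $E_r=9C_r$. By Lemma 3.1, the assumption $\mathcal E^*\ge E_r$ implies $z^*\ge1$, and hence $\mathcal E^*\le9C_r(z^*)^2$. Consequently,
$$I\le\log_2\big(36\sqrt{C_rn/\mathcal E^*}\big)=O_r\big(\ln(2+n/\mathcal E^*)\big).$$
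By Lemma 3.1 and Proposition 5.2, the output $d$ satisfies
$$\mathcal E(d)\ge\frac{(z^*)^2}{1800\,I^2}\ge\frac{\mathcal E^*}{16200\,C_rI^2}.\qquad∎$$

## 6 Conclusion

For accuracies bounded away from 0 and 1, we have determined how far misinformation can obstruct the search for reliable delegations. Unless $P=NP$, it can hide delegations with error $\exp(-c\ln^2 n)$ for a small constant $c$. Once the optimal error is below $\exp(-C\ln^2 n)$, where $C$ is large enough in terms of $r$ and $\varepsilon$, success probability $1-\varepsilon$ can be reached in polynomial time on every network.

Several questions remain. First, our reduction uses directed arcs, so a better factor may be possible on undirected networks. Second, our constants deteriorate as $r\to0$, and we do not settle the case of nearly infallible or nearly always wrong voters. Finally, in our solutions each voter delegates to a neighbor whose price is at least her own. It would be interesting to know whether suitable prices can arise from a decentralized process.

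## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8, 2004.

[2] R. Becker, G. D'Angelo, E. Delfaraz and H. Gilbert. When can liquid democracy unveil the truth? arXiv:2104.01828, 2021.

[3] D. Berend and A. Kontorovich. A finite sample analysis of the Naive Bayes classifier. *Journal of Machine Learning Research* 16, 2015.

[4] A. Berinsky, D. Halpern, J. Y. Halpern, A. Jadbabaie, E. Mossel, A. D. Procaccia and M. Revel. Tracking truth with liquid democracy. arXiv:2107.11868.

[5] J. Blauth and R. Zenklusen. A framework for cost-preserving rounding with applications to laminar thin trees. arXiv:2611.18399, 2026.

[6] I. Caragiannis and E. Micha. A contribution to the critique of liquid democracy. *IJCAI*, 2019.

[7] K. Chatterjee, S. Gilbert, S. Schmid, J. Svoboda and M. Yeo. When is liquid democracy possible? On the manipulation of variance. *PODC*, 2025.

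[8] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM* 54, 2007.

[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition, Section XVI.5. Wiley, 1971.

[10] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.

[11] S. Gilbert, S. Schmid, S. Schnell, J. Svoboda and M. Yeo. Liquid democracy under vote correlation: on the fallacies of averaging and the excluded middle. arXiv:2608.16738, 2026.

[12] P. Gölz, A. Kahng, S. Mackenzie and A. D. Procaccia. The fluid mechanics of liquid democracy. *WINE*, 2018.

[13] V. Guruswami, S. Khanna, R. Rajaraman, F. B. Shepherd and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *Journal of Computer and System Sciences* 67, 2003.

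[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[15] A. Kahng, S. Mackenzie and A. D. Procaccia. Liquid democracy: an algorithmic perspective. *Journal of Artificial Intelligence Research* 70, 2021.

[16] A. Linhares and C. Swamy. Approximating min-cost chain-constrained spanning trees: a reduction from weighted to unweighted problems. *IPCO*, 2016.

[17] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7, 1974.

[18] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.

[19] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review* 23, 1982.

[20] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. *Theory of Computing* 13, 2017.

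[21] Y. Zhang and D. Grossi. Tracking truth by weighting proxies in liquid democracy. arXiv:2103.09081, 2021.

## A Deferred Proofs from Section 3

*Proof of Lemma 3.1.* Hoeffding's inequality [14] states that a sum of independent variables with ranges $[-w_g,w_g]$ falls at least $t\ge0$ below its mean with probability at most $\exp(-t^2/(2\sum_g w_g^2))$. Taking $t=\mu(d)$ proves part 1.

For part 2, we treat the heaviest gurus separately, as is customary for Rademacher sums [18]. Fix $d$, write $w=w_d$, and put $t=z^*+2$ and $k=\lceil t^2/r^2\rceil$. We show that
$$1-P_d\ge\tfrac9{16}\,r^k\exp\big(-t^2/(2r)\big).\tag{10}$$
Since $t\ge2$ and $r<1/2$, this implies $\mathcal E(d)\le C_rt^2$.

If there are at most $k$ gurus, all of them are wrong with probability at least $r^k$, and (10) holds. Otherwise, let $W\ge k$ be the total weight of the $k$ heaviest gurus, and let $A$ be the set of the other gurus. Put
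$$S=\sum_{g\in A}w(g)\sigma_g,\qquad \mu_A=\mathbb E[S],\qquad s^2=\sum_{g\in A}w(g)^2.$$

Let every voter in the $k$ heaviest trees vote directly. The resulting delegation function has expected margin at least $\mu_A-(1-2r)W$ and norm at most $s+\sqrt W$. Its normalized margin is at most $z^*$, and $z^*\sqrt W\le rW$. It follows that
$$\mu_A-W\le z^*s-rW.\tag{11}$$

Set $\eta=t/s$ if $ts>rW$, and $\eta=0$ otherwise. In both cases $\eta s^2\ge ts-rW$. Each $g\in A$ has $w(g)\le W/k$, so $\eta w(g)\le t^2/(rk)\le r$. We may therefore define a product distribution $\Pr'$ in which each $g\in A$ has accuracy $p_g-\eta w(g)/2$.

Under $\Pr'$, the mean of $S$ is $\mu_A-\eta s^2$, which is at most $W-2s$ by (11). Its variance is at most $s^2$. Chebyshev's inequality gives $\Pr'[S<W]\ge3/4$. Applying Cauchy–Schwarz to the likelihood ratio, and using $p_g(1-p_g)\ge r/2$, we obtain
$$\frac9{16}\le\Pr[S<W]\prod_{g\in A}\Big(1+\frac{\eta^2w(g)^2}{4p_g(1-p_g)}\Big)\le\Pr[S<W]\exp\Big(\frac{t^2}{2r}\Big).$$
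Independently, the $k$ heaviest gurus are all wrong with probability at least $r^k$. If this happens and $S<W$, the truth loses. This proves (10). ∎

## B Deferred Proofs from Section 4

*Proof of Lemma 4.2.* In every block, use the disjoint paths to route $C_0$ to $e_{J+1}$ and each other group $C_j$ to $e_j$. All remaining voters vote directly. Members of $C_0$ gain $L$ each and no gain is negative, so $\mu(d)\ge\gamma kM^4L$. For large $M$,
$$\|w_d\|^2\le k\big[(M^4+M^3+1)^2+M^2(M^3+M+1)^2+M^3\big]+1\le4kM^8.$$
Thus $z(d)\ge\gamma\sqrt k\,L/2=\delta L/24$. ∎

*Proof of Lemma 4.3.* Fix a block and let $X$ be the Euclidean norm of its gurus' weights. We show that its total gain is at most $6X$. The hub has gain $0$, so summing over blocks and applying Cauchy–Schwarz will give $\mu(d)\le6\gamma\sqrt k\,\|w_d\|=\delta\|w_d\|/2$.

Call $\alpha_1$ the *entry* of $C_0$, and call $\beta_j$ the entry of $C_j$ for $j\ge1$. Suppose that expert $e_i$ is the guru of the entry of some $C_j$ with $j<i$. Let $a$ be the least such $j$, and define the interval $I_i=\{a,\dots,i-1\}$.

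For each $j\in I_i$, expert $e_i$ is the guru of $\alpha'_j$, or of $\alpha_1$ if $j=0$. Hence these intervals are disjoint. Members of groups outside all intervals have gain at most $0$.

We claim that, for $j\in I_i$, every member of $C_j$ has either the guru $e_i$ or a guru of quality $0$. This is clear for $j=a$. For $j>a$, the tree of $e_i$ contains a path from $\alpha_j$ to $\alpha'_j$ inside $D_j$. If the guru of $\beta_j$ were $e_j$, the tree of $e_j$ would contain a disjoint path from $\beta_j$ to $\beta'_j$, which is impossible. So the delegation path from $\beta_j$ either ends inside $D_j$ or passes through $\alpha'_j$. This proves the claim.

Within the groups of $I_i$, a member with guru $e_i$ gains at most $L$, and every other member gains at most $-L$. Discard the intervals whose total gain is not positive. Each remaining interval satisfies
$$M^3|I_i|\le\sum_{j\in I_i}|C_j|\le2w_d(e_i).\tag{12}$$
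Its total gain is at most
$$\sum_{j\in I_i}|C_j|(\theta_i-\theta_j)=\sum_{l\in I_i,\ l\ge1}\ \frac1{M+l}\sum_{j\in I_i,\ j\le l}|C_j|.$$
The inner sum is at most $M^3(M+l)$, and by (12) it is also at most $2w_d(e_i)$. So the term with index $l$ is at most $\min\{M^3,\,2w_d(e_i)/l\}$.

Over all remaining intervals, the terms with $l\le X/M^3$ sum to at most $X$. By (12), the other terms sum to at most
$$\sum_i|I_i|\,\frac{2w_d(e_i)M^3}{X}\le\sum_i\frac{4w_d(e_i)^2}{X}\le4X.$$

The block has at most $2M^3$ voters outside the groups, and their total gain is at most $4LM^3$. We may assume that the total gain of the block is positive. Since $B\ge LM^5$ and qualities are at most $2L$, the $M^2+1$ experts then represent at least $M^5/2$ voters. For large $M$, this gives
$$X\ge\frac{M^5}{2\sqrt{M^2+1}}\ge4LM^3.$$
The total gain of the block is therefore at most $X+4X+X=6X$. ∎

*Proof of Lemma 4.4.* Let $W$ be the size of the tree that contains the hub. If $W>n/2$, its guru decides the election and $P_d\le1/2+R/2$. So assume that $W<n/2$.

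Let $S$ be the signed weighted vote of the other gurus. Let $\mu_0$ be its mean, $\varsigma^2$ its variance, and $s^2$ the sum of the squared weights of these gurus. Then $s^2\ge n/2$ and $\varsigma^2\ge(1-R^2)s^2\ge s^2/4$.

Let every voter in the hub's tree vote directly, and apply Lemma 4.3. We get $\mu_0-RW\le\frac\delta2(s+W)$. For large $M$ we have $R\le\delta/2$, so
$$\mu_0/\varsigma\le\Delta:=\delta(2+u),\qquad\text{where }u=W/\varsigma.$$

The Berry–Esseen theorem [9] concerns independent centered variables $Y_g$ of total variance $\varsigma^2$. It states that the distribution function of $\sum_gY_g/\varsigma$ differs from the standard normal one, $\Phi$, by at most $6\sum_g\mathbb E|Y_g|^3/\varsigma^3$. Every tree contributing to $S$ lies in one block, so here $|Y_g|\le2n_0$. The error is thus at most $12n_0/\varsigma=O(M^{-1/2})$.

Conditioning on the vote of the hub's guru gives
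$$P_d\le\frac R2+\frac{\Pr[S>-W]+\Pr[S>W]}2\le\frac12+\frac{\Phi(u+\Delta)-\Phi(u-\Delta)}2+O(M^{-1/2}).$$
If $u\le2$, then $\Delta\le4\delta$, so $\Phi(u+\Delta)-\Phi(u-\Delta)\le4\delta$. If $u>2$, then $\Delta\le2\delta u\le u/2$, and this difference is at most $4\delta u\,\Phi'(u/2)\le2\delta$. Hence $P_d\le1/2+3\delta$ for large $M$. ∎

## C Deferred Proofs from Section 5

*Proof of Lemma 5.6.* We raise the supplies in stages, as for lexicographically optimal flows [17]. Give each voter of $G_\pi$ capacity $1$. Add a source with an arc to every voter, and a sink with an arc from every eligible voter.

For $\ell=K,K-1,\dots,0$, raise the capacity of every source arc to $1/m_\ell$. Then extend the current flow to a maximum flow by shortest augmenting paths. Let $x_v$ be the final flow on the source arc of $v$. The vector $x$ is routable, and computing it does not require knowing $f$.

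Put $F_\ell=\sum_{c>\ell}\sum_Qf(Q,c)$. By Lemma 5.5, the flow after stage $\ell$ has value at least $(n-F_\ell)/m_\ell$. Augmenting paths never decrease the flow on a source arc. Therefore
$$\sum_v(1-m_\ell x_v)_+\le F_\ell\qquad\text{for every }\ell,\tag{13}$$
where $t_+=\max\{t,0\}$. As $F_K=0$, we have $x_v\ge1/m_K$ for all $v$.

Next, every voter satisfies
$$\frac1{x_v}\le\frac92\Big(m_0+\sum_\ell m_\ell(1-m_\ell x_v)_+\Big).$$
This is clear if $m_0x_v>2/3$. Otherwise some $\ell$ has $m_\ell x_v\in(1/3,2/3]$, and its term in the sum is at least $2/(9x_v)$.

Sum over $v$ and use (13), the identity $m_0+\sum_{\ell<c}m_\ell=m_c$, and constraint (3). This gives
$$\sum_v\frac1{x_v}\le\frac92\Big(nm_0+\sum_\ell m_\ell F_\ell\Big)=\frac92\sum_{Q,c}m_cf(Q,c)\le\frac92N^2.\qquad∎$$

*Proof of Lemma 5.7.* For each eligible voter $g$, add a sink $s_g$ and an arc $(g,s_g)$ carrying the flow that leaves the network at $g$. Cancel all flow cycles.

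We absorb the voters into the sinks one at a time. We maintain an acyclic flow on the sinks and the remaining voters, in which each remaining voter $v$ supplies $x_v$. Every node, *including every sink*, has load at most $1$. Throughout, arcs with zero flow are deleted and parallel arcs are merged.

Let $\rho_s$ be the load of sink $s$, and let $w_s$ be the number of voters it has absorbed. We use the potential
$$\Psi=\sum_s(1+\rho_s)w_s^2,$$
which is initially $0$.

*Absorption.* Suppose that a voter $v$ has exactly one outgoing arc and that it leads to a sink $s$. If this is her original exit arc, set $d(v)=v$. Otherwise it comes from an arc of $G_\pi$ to a voter already absorbed by $s$, and we let $v$ delegate along that arc. Contract $v$ into $s$. Then $w_s$ grows by one and $\rho_s$ drops by $x_v$, so the invariants are preserved. The potential changes by
$$(1+\rho_s)(2w_s+1)-x_v(w_s+1)^2\ \le\ 4(w_s+1)-x_v(w_s+1)^2\ \le\ \frac4{x_v}.$$

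Now suppose that voters remain but none can be absorbed. We show how to delete an arc without increasing $\Psi$.

Form an auxiliary graph by adding the reverse of every arc that enters a sink. Choose a strongly connected component $C$ of this graph that is reachable from a remaining voter and has no outgoing arc. It contains all arcs leaving its voters and all arcs entering its sinks. Every voter has an outgoing arc, because $x_v>0$, and so does every sink that can be reached from a voter. Hence $C$ has at least two nodes.

*Case 1: $C$ contains a simple directed cycle of length at least three.* Decrease the flow on the original arcs of the cycle, and increase it by the same amount on the arcs whose reverses lie on the cycle. Stop when an arc vanishes. Flow is conserved, no voter's load increases, and no sink's load changes. Hence $\Psi$ is unchanged.

*Case 2: all simple cycles of $C$ have length two.* The flow is acyclic, so each such cycle consists of a voter and a sink. Every arc of $C$ lies on a cycle, and thus $C$ is a bidirected tree in which voters and sinks alternate. Since no absorption is possible, every voter has degree at least two in this tree. It therefore has two leaves $s,s'$ that are sinks, say with $w_s\le w_{s'}$.

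Along the tree path from $s$ to $s'$, alternately increase and decrease the flow by the same amount, until an arc vanishes. This moves load from $s'$ to $s$ and changes no other load, so $\Psi$ does not increase. The leaf $s$ receives flow from a single voter, so its load remains at most $1$.

Every step removes a voter or an arc, and no step increases the number of arcs. Flow values remain integer multiples of one fixed rational number. The procedure therefore runs in polynomial time.

Each voter who delegates chooses a voter absorbed before her, so $d$ is acyclic. Its gurus are eligible, and their weights are the nonzero values $w_s$. At the end, every $\rho_s$ is $0$, and so
$$\|w_d\|^2=\Psi\le4\sum_v\frac1{x_v}.\qquad∎$$
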